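\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[Common Identification and Common Learning: A Short Proof]{Common Identification and Common Learning with Finite Signals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Cripps24} showed that agents commonly learn exactly those sets of states that each of them can identify. He assumed finitely many states and agents, finite i.i.d.\ signals, and full support for the signals of every pair of agents. This note gives a shorter, elementary proof, which also removes the full-support assumption. The contraction argument of earlier proofs is replaced by Jensen's inequality for a quadratic.
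\end{abstract}

\maketitle

\section{Introduction}

\citet{CEMS08} (CEMS below) proved that two agents who each learn a state from finite i.i.d.\ private signals will also come to have approximate common knowledge of it. \citet{Cripps24} allowed for any finite number of agents, each of whom may be unable to tell some of the finitely many states apart. Assuming that the signals of every pair of agents have full support, he showed that a set of states is commonly learned exactly when it separates no two states that look alike to some agent. Here we give a short proof of his result that works for arbitrary supports (Proposition \ref{main}).

The existing proofs rest on a contraction: an agent whose signal frequencies are near their theoretical values expects the frequencies of the others to be nearer still. CEMS obtain this from a Markov chain, \citet{FII23} (who study the speed of common learning of identified states) from relative entropy, and Cripps from Dobrushin's ergodic coefficient. The strict improvement can fail when some signal profiles have probability zero. If the state is identified, the construction can be adapted to that state's pattern of zeros. As \citet[Section 3.1]{Cripps24} explains, this remedy is unavailable when an agent remains unsure of the state, and this is his reason for assuming full support.

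We do not measure the distance between distributions. Instead we require that each set of signal profiles with probability $u$ has been observed with frequency at most $u+\varepsilon u(1-u)$. Suppose an agent's own signals respect these caps. Given the state, either she knows the frequency of a set exactly, in which case its cap is one of her own, or strict concavity puts her forecast of that frequency a fixed amount below the cap. Both cases follow from the single line (\ref{key}) below, and the caps she has to check depend only on her own marginal distribution. The rest of the proof uses Chebyshev's inequality and the inequality of arithmetic and geometric means. It needs no contraction theorem, relative entropy, Sanov's theorem or martingale convergence, and it quotes no lemma from the papers above.

The outline of the argument is inherited. Evident events are due to \citet{MS89}. Building them from empirical frequencies, with a conditional law of large numbers, is due to CEMS, and taking their union over unidentified states is due to Cripps. The device of bounding the mass of every set by a concave function of its reference probability comes from the work of \citet{LS90} on mixing times. The random set in Lemma \ref{evident} is a relative of the evolving sets of \citet{MP05}. What is added here is the use of such a bound as the evident event.

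Section 2 sets out the model, the definitions and an example. Section 3 introduces the events used in the proof and records two facts about individual learning. It then illustrates the main step in the example and proves the result.

\section{The Model and Definitions}

The model is that of \citet{Cripps24} without his support condition (his Assumption~1). A state $\theta$ is drawn from a finite set $\Theta$ with prior probability $p^\theta>0$. Each agent $\ell\in\{1,\dots,L\}$ has a finite signal set $X_\ell$, and $X:=X_1\times\dots\times X_L$. Given $\theta$, signal profiles $x^0,x^1,\dots$ are drawn independently from an arbitrary distribution $\pi^\theta\in\Delta(X)$, whose marginal on $X_\ell$ is $\phi^\theta_\ell$. At time $t\geq1$ agent $\ell$ has seen only the history $h_{\ell t}=(x^0_\ell,\dots,x^{t-1}_\ell)$.

We write $\Prob$ for the resulting measure on $\Omega:=\Theta\times X^\infty$ and $\Prob^\theta$ for $\Prob(\cdot\mid\theta)$. A set $Q\subset\Theta$ also stands for the event $Q\times X^\infty$.

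\subsection{Common Identification and Common Learning}

The first definition describes what the agents' signals can reveal.

\begin{definition}[Common Identification]
The sets $Q_\ell(\theta):=\{\theta'\in\Theta:\phi^{\theta'}_\ell=\phi^\theta_\ell\}$ form agent $\ell$'s \emph{identification partition} $\mathcal{Q}_\ell$. The finest common coarsening of $\mathcal{Q}_1,\dots,\mathcal{Q}_L$ is denoted $\mathcal{QI}$.
\end{definition}

Thus $Q\subset\Theta$ is a union of elements of $\mathcal{QI}$ if and only if
\begin{equation}
Q_\ell(\theta)\subset Q\qquad\text{for all $\theta\in Q$ and all $\ell$.}
\label{closed}
\end{equation}

\begin{example}[Unidentified States without Full Support]
This is a variant of Cripps's example. Two agents observe signals in $\{0,1\}$, and the table gives $\pi^\theta(x_1,x_2)$.
$$
\begin{array}{c|cccc}
 & (0,0) & (0,1) & (1,0) & (1,1)\\ \hline
\theta_1 & 1/2 & 0 & 0 & 1/2\\
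\theta_2 & 1/2 & 0 & 1/4 & 1/4\\
\theta_3 & 1/2 & 1/4 & 0 & 1/4\\
\theta_4 & 1/9 & 2/9 & 2/9 & 4/9
\end{array}
$$
Agent 1 confuses only $\theta_1$ and $\theta_2$, and agent 2 confuses only $\theta_1$ and $\theta_3$. Hence $\mathcal{QI}=\{\{\theta_1,\theta_2,\theta_3\},\{\theta_4\}\}$. Because of the zeros, Cripps's result does not apply.
\end{example}

For an event $F$ and $q\in(0,1)$, define individual, mutual and common $q$-belief at time $t$ by
$$
B^q_{\ell t}(F):=\{\omega:\Prob(F\mid h_{\ell t}(\omega))\geq q\},
\quad
B^q_t(F):=\bigcap_{\ell}B^q_{\ell t}(F),
\quad
C^q_t(F):=\bigcap_{n\geq1}[B^q_t]^n(F).
$$
(Beliefs after histories of probability zero play no role; set them equal to $\Prob$.)

\begin{definition}[Common Learning]
The set $Q\subset\Theta$ is \emph{commonly learned} if $\Prob^\theta(C^q_t(Q))\to1$ as $t\to\infty$, for every $\theta\in Q$ and every $q\in(0,1)$.
\end{definition}

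An event $F$ is \emph{$q$-evident at $t$} if $F\subset B^q_t(F)$. We use the following observation of \citet{MS89}:
\begin{equation}
\text{if $F\subset Q$ and $F$ is $q$-evident at $t$, then $F\subset C^q_t(Q)$.}
\label{ms}
\end{equation}
It holds by induction from $n=0$. The operator $B^q_t$ is monotone, so $F\subset[B^q_t]^n(Q)$ implies $F\subset B^q_t(F)\subset[B^q_t]^{n+1}(Q)$.

\section{Common Learning}

We first construct events that are likely and on which each agent learns what she can identify. We then show that these events are evident.

\subsection{Individual Learning}

Let $\rho$ be the largest of the Bhattacharyya coefficients
$$
\sum_{y\in X_\ell}\sqrt{\phi^\theta_\ell(y)\,\phi^{\theta'}_\ell(y)}
=1-\frac12\sum_{y\in X_\ell}\Big(\sqrt{\phi^\theta_\ell(y)}-\sqrt{\phi^{\theta'}_\ell(y)}\Big)^2
$$
over all $\ell,\theta,\theta'$ with $\phi^\theta_\ell\neq\phi^{\theta'}_\ell$ (and $\rho:=0$ if there are none). Then $\rho<1$. Fix $\varepsilon>0$ such that $r:=(1+\varepsilon)\rho<1$, and put
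$$
f(u):=u+\varepsilon u(1-u).
$$
Let $\hat\pi_t\in\Delta(X)$ be the empirical distribution of the profiles $x^0,\dots,x^{t-1}$. Its marginal $\hat\phi_{\ell t}\in\Delta(X_\ell)$ is the empirical distribution of $h_{\ell t}$.

\begin{definition}
For two distributions on the same finite set, say that $\hat\mu$ \emph{fits} $\mu$ if $\hat\mu(A)\leq f(\mu(A))$ for every subset $A$. Let
$$
I_t(\theta):=\{\text{the state is $\theta$ and $\hat\pi_t$ fits $\pi^\theta$}\},
\qquad
I_t(Q):=\bigcup_{\theta\in Q}I_t(\theta).
$$
\end{definition}

Taking $A=Y\times X_{-\ell}$ with $Y\subset X_\ell$ shows that $\hat\phi_{\ell t}$ fits $\phi^\theta_\ell$ on $I_t(\theta)$, for every $\ell$. The next lemma contains the routine facts about these events. Its short proof is in the Appendix.

\begin{lemma}
\label{indiv}
For every state $\theta$ and agent $\ell$:
\begin{enumerate}
\item $\Prob^\theta(I_t(\theta))\to1$ as $t\to\infty$.
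\item If $\hat\phi_{\ell t}$ fits $\phi^\theta_\ell$, then $\Prob^\theta(h_{\ell t})>0$ and $\Prob(Q_\ell(\theta)\mid h_{\ell t})\geq1-r^{2t}/p^\theta$.
\end{enumerate}
\end{lemma}

\subsection{Common Learning}

The main step is to show that an agent whose own signals fit a state is confident, given that state, that the signal profiles fit it too. The example shows the two ways in which this happens.

\setcounter{example}{0}
\begin{example}[Continued]
Suppose agent 1's signals fit her marginal in $\theta_1$ and $\theta_2$, so her frequency of ones is some $a\leq f(\frac12)=\frac12+\frac\varepsilon4$. She asks whether agent 2's frequency of ones respects its cap. In state $\theta_1$ that frequency equals $a$ and its cap is $f(\frac12)$. There may be no slack, but she needs none, because she faces no uncertainty. In state $\theta_2$ the frequency is uncertain. Her forecast of it is $\frac a2\leq\frac14+\frac\varepsilon8$, whereas its cap is $f(\frac14)=\frac14+\frac{3\varepsilon}{16}$. The concavity of $f$ has left a margin of at least $\frac{\varepsilon}{16}$, which her forecast error is unlikely to exceed when $t$ is large.
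\end{example}

\begin{lemma}
\label{evident}
There is a constant $K\geq0$ such that, for all $\theta$, $\ell$, $t\geq1$ and all histories $h_{\ell t}$ for which $\hat\phi_{\ell t}$ fits $\phi^\theta_\ell$,
$$
\Prob^\theta(I_t(\theta)\mid h_{\ell t})\geq1-K/t.
$$
\end{lemma}

\begin{proof}
Fix $A\subset X$ and write $\phi=\phi^\theta_\ell$ and $\hat\phi=\hat\phi_{\ell t}$. Below, $y$ ranges over the support of $\phi$, which contains the support of $\hat\phi$ because $f(0)=0$. Let $g(y):=\pi^\theta(A\mid x_\ell=y)$. Given $\theta$ and $h_{\ell t}$, the events $\{x^s\in A\}$, $s<t$, are independent and have probabilities $g(x^s_\ell)$. So $\hat\pi_t(A)$ has conditional mean $m:=\sum_y\hat\phi(y)g(y)$ and conditional variance at most $1/t$.

Holding the history fixed, form a random set $Y\subset X_\ell$ by including each $y$ independently with probability $g(y)$, and let $E$ denote expectation over $Y$. Then $\hat\phi(Y)$ has mean $m$, while $\phi(Y)$ has mean $\pi^\theta(A)$ and variance
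$$
v:=\sum_y\phi(y)^2g(y)(1-g(y)).
$$
Since $\hat\phi$ fits $\phi$, and $f$ is a quadratic with leading coefficient $-\varepsilon$,
\begin{equation}
m=E\big[\hat\phi(Y)\big]\leq E\big[f(\phi(Y))\big]=f(\pi^\theta(A))-\varepsilon v.
\label{key}
\end{equation}

If $v=0$, then every $g(y)$ is $0$ or $1$, so $\hat\pi_t(A)=m\leq f(\pi^\theta(A))$ with conditional probability one. If $v>0$, then (\ref{key}) and Chebyshev's inequality give
$$
\Prob^\theta\big(\hat\pi_t(A)>f(\pi^\theta(A))\mid h_{\ell t}\big)\leq\frac{1}{t(\varepsilon v)^2}.
$$
The number $v$ depends only on $(\theta,\ell,A)$. Let $K$ be the sum of $(\varepsilon v)^{-2}$ over the finitely many triples with $v>0$, and take a union bound over $A$.
\end{proof}

We can now state and prove the result.\footnote{Proposition 1 of \citet{Cripps24} writes the condition as ``$Q\in\mathcal{QI}$''. This must be read as allowing unions of elements, as it is in his proof of necessity: the set $\Theta$, for instance, is always commonly learned. His Definition 3 restates common learning as the existence, for each $q$ and all large $t$, of $q$-evident events $F_t\subset B^q_t(Q)$ with $\Prob^\theta(F_t)>q$ for all $\theta\in Q$. The proof below also covers that form directly: its first part supplies $F_t=I_t(Q)$, and its second part rules out any such $F_t$.}

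\begin{proposition}
\label{main}
Let the sets of states, agents and signals be finite, let the prior have full support, and let the signal profiles be i.i.d.\ given the state, with arbitrary distributions $\pi^\theta$. Then $Q\subset\Theta$ is commonly learned if and only if it is a union of elements of $\mathcal{QI}$. In particular, the elements of $\mathcal{QI}$ are the minimal non-empty sets that are commonly learned.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Let $Q$ satisfy (\ref{closed}) and let $q\in(0,1)$. Consider an agent $\ell$ at a point of $I_t(Q)$ where the state is $\theta$. Her empirical distribution fits $\phi^\theta_\ell$, and therefore fits $\phi^{\theta'}_\ell$ for every $\theta'\in Q_\ell(\theta)$. All of these states lie in $Q$. By Lemma \ref{evident} and then Lemma \ref{indiv}(2),
\begin{align*}
\Prob(I_t(Q)\mid h_{\ell t})
&\geq\sum_{\theta'\in Q_\ell(\theta)}\Prob(\theta'\mid h_{\ell t})\,\Prob^{\theta'}(I_t(\theta')\mid h_{\ell t})\\
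&\geq\Prob(Q_\ell(\theta)\mid h_{\ell t})-\frac Kt
\;\geq\;1-\frac{r^{2t}}{p^\theta}-\frac Kt.
\end{align*}
Once $t$ is large, the right side exceeds $q$ for every $\theta$, so $I_t(Q)$ is $q$-evident at $t$. As $I_t(Q)\subset Q$, (\ref{ms}) gives $I_t(Q)\subset C^q_t(Q)$. By Lemma \ref{indiv}(1), $\Prob^\theta(C^q_t(Q))\to1$ for every $\theta\in Q$.

\emph{Necessity.} If (\ref{closed}) fails, there are $\theta\in Q$, $\theta'\notin Q$ and $\ell$ with $\phi^\theta_\ell=\phi^{\theta'}_\ell$. The event $B:=B^q_{\ell t}(Q)$ is determined by $h_{\ell t}$, so it is equally likely in these two states. At each history in $B$, the complement of $Q$ has posterior probability at most $1-q$. Hence
$$
p^{\theta'}\Prob^\theta(B)=p^{\theta'}\Prob^{\theta'}(B)\leq\Prob(B\setminus Q)\leq1-q.
$$
With $q=1-p^{\theta'}/2$ this gives $\Prob^\theta(C^q_t(Q))\leq\Prob^\theta(B)\leq\frac12$ for all $t$, so $Q$ is not commonly learned.
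\end{proof}

\section{Conclusion}

A strictly concave cap on empirical frequencies provides slack wherever an agent is uncertain, and this is all that common learning requires of it. The full-support assumption can therefore be dropped from Cripps's characterization. In the finite i.i.d.\ model, what is commonly learned depends only on the agents' marginal signal distributions, however their signals are correlated.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{indiv}}

\emph{Part (1).} If $\pi^\theta(A)$ is $0$ or $1$, then $\hat\pi_t(A)=\pi^\theta(A)=f(\pi^\theta(A))$ with $\Prob^\theta$-probability one. Otherwise $f(\pi^\theta(A))>\pi^\theta(A)$, and by Chebyshev's inequality $\hat\pi_t(A)\leq f(\pi^\theta(A))$ with $\Prob^\theta$-probability tending to one. There are only finitely many sets $A\subset X$.

\emph{Part (2).} Applied to single signals, the caps give $\hat\phi_{\ell t}(y)\leq(1+\varepsilon)\phi^\theta_\ell(y)$ for all $y\in X_\ell$. In particular $\Prob^\theta(h_{\ell t})>0$. For $\theta'\notin Q_\ell(\theta)$, the inequality of arithmetic and geometric means gives
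$$
\left(\frac{\Prob^{\theta'}(h_{\ell t})}{\Prob^{\theta}(h_{\ell t})}\right)^{\frac1{2t}}
=\left(\prod_{s<t}\sqrt{\frac{\phi^{\theta'}_\ell(x^s_\ell)}{\phi^{\theta}_\ell(x^s_\ell)}}\right)^{\frac1t}
\leq\sum_{y:\,\phi^\theta_\ell(y)>0}\hat\phi_{\ell t}(y)\sqrt{\frac{\phi^{\theta'}_\ell(y)}{\phi^{\theta}_\ell(y)}}
\leq(1+\varepsilon)\rho=r.
$$
By Bayes' rule, $\Prob(\theta'\mid h_{\ell t})\leq r^{2t}p^{\theta'}/p^\theta$. Summing over $\theta'\notin Q_\ell(\theta)$ proves the claim. \qed

\end{document}
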